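# Two Heterogeneity Thresholds for Federated Multi-Level Compositional Optimization with Nonexpansive Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms for $K$-level compositional problems are often analyzed under a bound on how far each worker's function values and Jacobians lie from their averages. We determine how communication must depend on these bounds. We treat nonconvex problems with $K\ge2$ levels that are $1$-Lipschitz and $L$-smooth, initial gap $\Delta$, value heterogeneity $\delta_0$, and Jacobian heterogeneity $\delta_1\le\sqrt{L\delta_0}$. With exact oracles and a dimension-independent number of local queries, the optimal worst-case gradient norm after $R\ge\max\{4K,(KL\Delta)^2\}$ rounds is, up to universal constants,

$$\min\Big\{\sqrt{KL\Delta/R},\ \ K\delta_1+\min\big\{K^2L\delta_0,\ K\sqrt{\delta_1L\Delta/R}\big\}\Big\}.$$

The lower bound covers all randomized algorithms and messages of any length. It reveals a regime that single-level problems lack. For small target accuracy $\epsilon$, Jacobian heterogeneity far below $\epsilon/K$ still forces $\Omega(K^2L\delta_1\Delta/\epsilon^2)$ rounds, unless $\delta_0=O(\epsilon/(K^2L))$. We also show that the Fed-DR-SCGD algorithm of Gao (2024a) can remain at a non-stationary point forever, contrary to its stated guarantee. Our upper bound comes from a corrected doubly recursive method.

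## 1. Introduction

This paper concerns the communication cost of the federated multi-level compositional problem

$$\min_{x\in\mathbb R^{d_0}}\Phi(x)=F^{(K)}\circ\cdots\circ F^{(1)}(x),\qquad F^{(k)}=\frac1N\sum_{n=1}^NF_n^{(k)},\tag{1}$$

where worker $n$ has access to the maps $F_n^{(k)}:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$, and $d_K=1$.

Gao (2024a) studies Eq. (1) when all local values and Jacobians are within $\delta$ of their averages. That paper gives two guarantees. The first, for a method that keeps Jacobians local, bounds the squared gradient norm up to an additive $O(\delta^2)$. The second states that Fed-DR-SCGD, which communicates Jacobian-vector products, reaches gradient norm $\epsilon$ in $O(\epsilon^{-2})$ rounds.

This round count does not improve as $\delta\to0$, although identical workers need not cooperate at all. The analysis also hides constants that are exponential in $K$. Single-level theory does not fill the gap. There, gradient heterogeneity well below $\epsilon$ is harmless, because one worker can solve the problem alone. In a composition, an error in an inner value also moves the points at which all later Jacobians are evaluated. We therefore ask: **how many rounds does Eq. (1) require, as a function of its depth and of the two kinds of heterogeneity?**

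We answer this question for $1$-Lipschitz levels. The table gives the answer for a common heterogeneity bound $\delta\le1$, unit smoothness and initial gap, exact oracles, and $\epsilon\le1/K$.

| Heterogeneity | Optimal number of rounds |
|---|---|
| $\delta\lesssim\epsilon/K^2$ | $1$ |
| $\epsilon/K^2\lesssim\delta\lesssim\epsilon/K$ | $\Theta(K^2\delta/\epsilon^2)$ |
| $\delta\gtrsim\epsilon/K$ | $\Theta(K/\epsilon^2)$ |

At each of the two thresholds, a constant-factor increase in $\delta$ multiplies the cost by order $1/\epsilon$. When values and Jacobians have separate bounds, the middle regime is already present at $K=2$. Our contributions are as follows.

- We prove a lower bound for every randomized algorithm, even if it communicates full Jacobians. The dimension of the hard instance is only logarithmic in the number of local queries.
- We match it for exact oracles, up to universal constants and $2K$ additional rounds. Our method sends only vectors when the Jacobian heterogeneity is at most $1/(2K)$, and sends Jacobians otherwise.
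- We give a noise-free three-level counterexample to the convergence theorem of Fed-DR-SCGD.

## 2. Related Work

### 2.1. Stochastic and Federated Compositional Optimization

On one machine, Yang et al. (2019) obtained rates whose exponent deteriorates with the depth. Later methods removed this dependence from the exponent and improved the sample complexity (Balasubramanian et al., 2022; Zhang & Xiao, 2021; Jiang et al., 2022; 2026). Distributed methods include those of Gao et al. (2022) for two levels and Gao (2024a;b) for many levels. Khanduri et al. (2023) showed that vanilla FedAvg can fail on two-level problems. Our counterexample concerns variance-reduced estimators that were designed to avoid such failures.

The closest upper bound is that of Tarzanagh et al. (2023), who state an $O(\tau/\epsilon^2)$ round complexity. Their parameter $\tau$ bounds the heterogeneity of the derivatives of all update maps, including the gradient map, so it involves second derivatives. We assume no similarity of second derivatives.

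### 2.2. Lower Bounds for Federated Optimization

The closest lower bound is that of Patel et al. (2022), for single-level problems and distributed zero-respecting algorithms. Its communication term gives $\Omega(\min\{\zeta^2,\tau\Delta\}/\epsilon^2)$ rounds, where $\zeta$ and $\tau$ bound the gradient and Hessian heterogeneity. This term is trivial when $\zeta\le\epsilon$. Tovmasyan et al. (2026) give sharp rates for SCAFFOLD under Hessian similarity, also for one level. We know of no earlier round lower bound that depends on the depth of Eq. (1) and on the heterogeneity of its inner values.

We borrow several tools: chains whose links alternate between workers (Arjevani & Shamir, 2015), random hidden directions (Woodworth et al., 2018; Carmon et al., 2020), and a smooth indicator of the end of the discovered part of a chain (Arjevani et al., 2023). The new ingredient is a chain in which a small, slowly varying inner *value* opens the way to a long descent.

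## 3. Corrected Doubly Recursive Descent

### 3.1. Problem Setup

Let $K,N\ge2$ and $L,\Delta,\delta_0,\delta_1>0$. Vector norms are Euclidean, and matrix norms are operator norms.

**Assumption 3.1.** Every $F_n^{(k)}$ is $1$-Lipschitz and has an $L$-Lipschitz Jacobian. Moreover, $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 3.2.** For all $n$, $k$ and $h$,
$$\|F_n^{(k)}(h)-F^{(k)}(h)\|\le\delta_0,\qquad\|\nabla F_n^{(k)}(h)-\nabla F^{(k)}(h)\|\le\delta_1.$$

With $\delta_0=\delta_1=\delta$, this is the noise-free case of the setting of Gao (2024a) with Lipschitz constant $C=1$. Rescaling the levels reduces any other $C$ to this case, but changes the other parameters by factors exponential in $K$. Our sharp dependence on $K$ refers to $C=1$.

The condition $\delta_1^2\le L\delta_0$ used below loses only a constant. Indeed, $G=F^{(k)}-F_n^{(k)}$ is $2L$-smooth. Taylor's inequality gives $\|\nabla G\|\le2\delta_0/t+Lt$ for every $t>0$, and hence $\|\nabla G\|\le3\sqrt{L\delta_0}$.

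Define the exact forward and backward vectors at $x$ by
$$h_*^{(0)}=x,\quad h_*^{(k)}=F^{(k)}(h_*^{(k-1)}),\qquad v_*^{(K+1)}=1,\quad v_*^{(k)}=\nabla F^{(k)}(h_*^{(k-1)})^Tv_*^{(k+1)}.$$
Then $v_*^{(1)}=\nabla\Phi(x)$. Each $h_*^{(k)}$ is $1$-Lipschitz in $x$. Each $v_*^{(k)}$ has norm at most $1$, and replacing its factors one at a time shows that it is $KL$-Lipschitz in $x$.

**Definition 3.3.** An *$(R,Q)$-algorithm* runs for $R\ge1$ rounds. In each round, every worker makes at most $Q$ adaptive queries and then broadcasts an arbitrary message. A query returns the value and the full Jacobian of one of that worker's levels at any point. Randomness may be shared, and the output $\hat x$ is a function of the messages and the randomness.

Let $\epsilon^*(R)$ be the infimum, over finite $Q$ and over $(R,Q)$-algorithms, of the worst-case value of $(\mathbb E\|\nabla\Phi(\hat x)\|^2)^{1/2}$. The worst case ranges over instances of all dimensions that satisfy Assumptions 3.1–3.2. Thus $Q$ may depend on every parameter except the dimensions. Let $R^*(\epsilon)$ be the least number of rounds in which such an algorithm guarantees accuracy $\epsilon$.

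### 3.2. Averaging Recursive Estimators Can Prevent Convergence

Fed-DR-SCGD updates estimates of $h_*^{(k)}$ and $v_*^{(k)}$ on each worker and averages them periodically. This does not remove the effect of heterogeneity.

**Theorem 3.4.** *Let $N$ be even and $0<\delta\le1/2$. There is a noise-free three-level instance satisfying Assumptions 3.1–3.2, with $L=\Delta=1$ and $\delta_0=\delta_1=\delta$, on which Fed-DR-SCGD started at $0$ has*
$$\|\nabla\Phi(\bar x_t)\|\ge\delta^2/3\qquad\text{for all }t.$$
*This holds for every step size, communication period and momentum coefficient in $[0,1]$, and for every choice of projection operators that map $0$ to $0$.*

The proof is in Appendix A. The example contradicts Theorem 4.1 of Gao (2024a), whose bound tends to zero under the parameter choice given there. The proofs of Lemmas C.11, C.13 and C.16 of that paper apply the local recursion at every iteration. At a communication step, however, averaging changes the input of each level without the matching correction to its output.

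### 3.3. Our Algorithm

**Key Idea.** All workers evaluate their levels at one common reference trajectory. Worker 1 then uses its own levels, shifted by the measured differences. This follows the drift correction of Shamir et al. (2014), Patel et al. (2022) and Tarzanagh et al. (2023). The forward recursion has the form of the Parareal iteration (Lions et al., 2001).

**Algorithm.** Put $G^{(k)}=F^{(k)}-F_1^{(k)}$. To *synchronize* at a reference $(\hat h,\hat v)$, worker 1 broadcasts it, and every worker returns its values and Jacobian-vector products there. After these two rounds, worker 1 knows
$$c^{(k)}=G^{(k)}(\hat h^{(k-1)}),\qquad b^{(k)}=\nabla G^{(k)}(\hat h^{(k-1)})^T\hat v^{(k+1)}.$$
At a point $x$, it sets $h^{(0)}=x$ and $v^{(K+1)}=1$, and computes
$$h^{(k)}=F_1^{(k)}(h^{(k-1)})+c^{(k)},\qquad v^{(k)}=\nabla F_1^{(k)}(h^{(k-1)})^Tv^{(k+1)}+b^{(k)}.\tag{2}$$
The first recursion runs over $k=1,\dots,K-1$ and the second over $k=K,\dots,1$.

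> **Algorithm 1: Corrected Doubly Recursive Descent**
>
> **Input:** accuracy $\epsilon$, period $p$, step length $\eta=\epsilon/(64KL)$.
>
> **Initialization:** Set $x_0=0$. Compute the exact forward and backward vectors at $x_0$, and their corrections, in $2K-1$ rounds.
>
> **For** $t=0,1,\dots$, worker 1 does the following.
> 1. Compute $(h,v)$ at $x_t$ by Eq. (2).
> 2. If $\|v^{(1)}\|\le3\epsilon/4$, announce $x_t$ and stop.
> 3. If $t>0$ and $p$ divides $t$, synchronize at $(h,v)$.
> 4. Set $x_{t+1}=x_t-\eta v^{(1)}/\|v^{(1)}\|$.

When $K\delta_1>1/2$, we use a *Jacobian variant* with $p=1$. The workers return full Jacobians, so that worker 1 knows $J_k=\nabla F^{(k)}(\hat h^{(k-1)})$. Eq. (2) is replaced by the usual Newton linearization of the trajectory:
$$h^{(k)}=F^{(k)}(\hat h^{(k-1)})+J_k(h^{(k-1)}-\hat h^{(k-1)}),\qquad v^{(k)}=J_k^Tv^{(k+1)}.\tag{3}$$

**Discussion.** After $p$ steps, each value correction is wrong by $O(\delta_1p\eta)$. These errors accumulate over $K$ levels and then perturb $K$ Jacobians. The resulting gradient error is $O(K^2L\delta_1p\eta)$, which permits $p\approx1/(K\delta_1)$. Our lower bound shows that this loss is unavoidable.

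## 4. Complexity Analysis

### 4.1. Optimal Round Complexity

**Theorem 4.1 (Upper bound).** *Suppose Assumptions 3.1–3.2 hold, the oracles are exact, and $0<\epsilon\le1$. A point with $\|\nabla\Phi\|\le\epsilon$ is found within $256KL\Delta/\epsilon^2$ local steps and the following numbers of rounds.*

1. *If $K\delta_1\le\epsilon/96$ and $K^2L\delta_0\le\epsilon/32$, one round suffices. Here Algorithm 1 is run with zero corrections and no synchronization.*
2. *If $K\delta_1\le\epsilon/96$, Algorithm 1 with $p=\lceil1/(K\delta_1)\rceil$ uses at most $2K+512K^2L\delta_1\Delta/\epsilon^2$ rounds.*
3. *In all cases, $2K+512KL\Delta/\epsilon^2$ rounds suffice. Here $p=1$, and the Jacobian variant is used if $K\delta_1>1/2$.*

To state the converse, define
$$\mathcal E(R)=\min\Big\{\sqrt{KL\Delta/R},\ \ K\delta_1+\min\big\{K^2L\delta_0,\ K\sqrt{\delta_1L\Delta/R}\big\}\Big\}.$$

**Theorem 4.2 (Lower bound).** *There is a universal constant $c_1>0$ with the following property. Let $K,N\ge2$ and $\delta_1^2\le L\delta_0$. For every $(R,Q)$-algorithm, there is an instance satisfying Assumptions 3.1–3.2, with all dimensions $O(\sqrt R\log(NQR))$, on which*
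$$\big(\mathbb E\|\nabla\Phi(\hat x)\|^2\big)^{1/2}\ge c_1\min\{\mathcal E(R),R^{-1/4}\}.$$

**Corollary 4.3.** *Let $K,N\ge2$ and $\delta_1^2\le L\delta_0$. If $R\ge\max\{4K,(KL\Delta)^2\}$, then*
$$c_1\mathcal E(R)\le\epsilon^*(R)\le96\,\mathcal E(R).$$
*There are also universal constants $c_2,C_2>0$ such that, for $\epsilon^2\le\min\{1,1/(KL\Delta)\}$, we have $c_2X\le R^*(\epsilon)\le2K+512X$, where*
$$X=\begin{cases}K^2L\delta_1\Delta/\epsilon^2,&\text{if }K\delta_1\le\epsilon/96\text{ and }K^2L\delta_0\ge C_2\epsilon,\\ KL\Delta/\epsilon^2,&\text{if }K\delta_1\ge C_2\epsilon.\end{cases}$$

The proofs are in Appendices B–D.

**Remark 4.4.** The optimal error curve has two plateaus. Take $L=\Delta=1$, $K$ large, and $\delta_0=\delta_1=\delta\ll K^{-4}$. Up to constants, the error stays at $K^2\delta$ until $R\approx1/(K^2\delta)$. It then falls to $K\delta$ at $R\approx1/\delta$ and stays there until $R\approx1/(K\delta^2)$. Afterwards it equals $\sqrt{K/R}$.

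**Remark 4.5.** At fixed $K$, $L$ and $\Delta$, and for small $\delta$, the additive $\delta^2$ in Theorem 3.5 of Gao (2024a) is unavoidable for any algorithm with $O(\delta^{-2})$ rounds. Once $\delta$ exceeds a constant multiple of $\epsilon/K$, the $O(\epsilon^{-2})$ round count cannot be improved by a factor that vanishes with $\delta$ or with $1/N$.

**Remark 4.6.** Noise-free instances belong to every bounded-variance class, so Theorem 4.2 also applies to stochastic problems. Our upper bounds are for exact oracles, and we make no claim about linear speedup in samples.

### 4.2. Proof Sketch

The main case is the middle regime. Put $\lambda\approx\epsilon/(KL)$. Changing an inner value by $\lambda$ can change the gradient by $\epsilon$. Under Assumption 3.2, however, the workers' values can drift apart by $\lambda$ only over a distance $r\lambda$, where $r\approx1/(K\delta_1)$. The links of a hard chain must therefore have length $r\lambda$ and depth $\epsilon r\lambda$. Switching on such a link by an input change of size $\lambda$ would violate smoothness by a factor $r$.

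We instead put every link permanently into the shared levels, as a long descent inside a hidden cone. Its entrance is next to a local minimum. The heterogeneous value supplies only a small tilt, which removes this minimum and points into the cone. Completing one descent turns on the tilt for the next, and consecutive tilts belong to different workers. Each round then reveals one link, and there is room for $\Delta/(\epsilon r\lambda)\approx K^2L\delta_1\Delta/\epsilon^2$ links.

Two further devices keep the instance in the class. First, old tilts are switched off, so the heterogeneity does not grow with the length of the chain. Second, the links are arranged in groups that reuse the same coordinates. This lowers the Lipschitz constant of an $R$-link chain from order $\epsilon\sqrt R$ to $\epsilon R^{1/4}$, which lets us treat any $\Delta$ once $\epsilon$ is small.

## 5. Conclusion

For nonexpansive levels and small $\epsilon$, value heterogeneity makes communication necessary at the scale $\epsilon/(K^2L)$. Jacobian heterogeneity sets how often it is needed, and at the scale $\epsilon/K$ it removes the benefit of local steps in round complexity. We have not determined how many stochastic samples are needed to attain these round complexities.

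## A. Proof of Theorem 3.4

We first recall Fed-DR-SCGD without noise. Each worker initializes $h$ and $v$ by a forward and a backward pass through its own levels. In one iteration, it moves $x=h^{(0)}$ by a multiple of $v^{(1)}$. With momentum coefficient $\theta\in[0,1]$ and $v^{(K+1)}\equiv1$, it then computes the new values
$$h_+^{(k)}=(1-\theta)\big(h^{(k)}-F_n^{(k)}(h^{(k-1)})\big)+F_n^{(k)}(h_+^{(k-1)}),$$
$$v_+^{(k)}=\Pi\Big((1-\theta)\big(v^{(k)}-\nabla F_n^{(k)}(h^{(k-1)})^Tv^{(k+1)}\big)+\nabla F_n^{(k)}(h_+^{(k-1)})^Tv_+^{(k+1)}\Big).$$
Periodically, all of $x$, $h$ and $v$ are replaced by their averages.

Let $s_n=(-1)^n$. Define $\kappa$ by $\kappa(0)=0$ and $\kappa'(y)=\min\{1,(3/2-|y|)_+\}$. Then $|\kappa|\le1$, both $\kappa$ and $\kappa'$ are $1$-Lipschitz, and $\kappa(y)=y$ for $|y|\le1/2$. Set
$$F_n^{(1)}(x)=(x,s_n\delta),\qquad F_n^{(2)}(x,y)=\frac x2+s_n\delta\kappa(y),\qquad F_n^{(3)}(h)=-\cos(h-\delta^2).$$
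Assumptions 3.1–3.2 hold with the stated parameters. The objective is $\Phi(x)=-\cos(x/2-\delta^2)$, so $|\Phi'(0)|=\sin(\delta^2)/2\ge\delta^2/3$.

We claim that every worker always has
$$x=0,\qquad h^{(1)}=(0,y)\text{ with }|y|\le\delta,\qquad h^{(2)}=\delta^2,\qquad v^{(k)}=0\quad(k=1,2,3).$$
This holds initially, and averaging preserves it. In a local iteration, $x$ stays at $0$ and $y_+=(1-\theta)y+\theta s_n\delta$. Hence
$$h_+^{(2)}=(1-\theta)(\delta^2-s_n\delta y)+s_n\delta y_+=\delta^2.$$
Since $\nabla F_n^{(3)}(\delta^2)=0$ and $\Pi(0)=0$, the vectors $v_+^{(3)},v_+^{(2)},v_+^{(1)}$ vanish in turn. This proves the claim. ∎

## B. Proof of Theorem 4.1

Define
$$e_h=2K\min\{\delta_0,\delta_1p\eta\},\qquad e_v=2KLe_h+12K\min\{\delta_1,Lp\eta\}.$$
Call $(h,v)$ *accurate at $x$* if $\|h^{(k)}-h_*^{(k)}(x)\|\le e_h$ and $\|v^{(k)}-v_*^{(k)}(x)\|\le e_v$ for all $k$.

**Lemma B.1.** *Let $K\delta_1\le1/2$. If the reference is accurate at $x'$ and $\|x-x'\|\le p\eta$, then the output of Eq. (2) is accurate at $x$.*

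*Proof.* All starred vectors are evaluated at $x$. Since $e_h\le p\eta$,
$$\|\hat h^{(k)}-h_*^{(k)}\|\le2p\eta,\qquad\|\hat v^{(k)}-v_*^{(k)}\|\le e_v+\min\{2,KLp\eta\}.$$
For the forward pass,
$$h^{(k)}-h_*^{(k)}=\big[F_1^{(k)}(h^{(k-1)})-F_1^{(k)}(h_*^{(k-1)})\big]+\big[G^{(k)}(\hat h^{(k-1)})-G^{(k)}(h_*^{(k-1)})\big].$$
Each level adds at most $\min\{2\delta_0,2\delta_1p\eta\}$ to the error, so the total is at most $e_h$.

For the backward pass, we omit the level indices on the right-hand side:
$$\begin{aligned}v^{(k)}-v_*^{(k)}={}&\nabla F_1(h)^T(v-v_*)+\big(\nabla F_1(h)-\nabla F_1(h_*)\big)^Tv_*\\&+\big(\nabla G(\hat h)-\nabla G(h_*)\big)^Tv_*+\nabla G(\hat h)^T(\hat v-v_*).\end{aligned}$$
Each level therefore adds at most
$$Le_h+\min\{2\delta_1,4Lp\eta\}+\delta_1\big(e_v+\min\{2,KLp\eta\}\big)\le Le_h+6\min\{\delta_1,Lp\eta\}+\delta_1e_v.$$
The sum over $K$ levels is at most $e_v/2+K\delta_1e_v\le e_v$. ∎

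*Proof of Theorem 4.1.* We first show that $\|v^{(1)}-\nabla\Phi(x_t)\|\le\epsilon/4$ at every iteration.

In case 1 the corrections are zero. The forward error is at most $K\delta_0$, so the backward error is at most $K(LK\delta_0+\delta_1)\le\epsilon/4$.

In case 2, and in case 3 with $K\delta_1\le1/2$, the initial reference is exact. By Lemma B.1 and induction, all later estimates and references are accurate. In case 2, $p\le2/(K\delta_1)$ gives $e_v\le8KL\eta+12K\delta_1\le\epsilon/4$. In case 3, $p=1$ gives $e_v\le14KL\eta\le\epsilon/4$.

For the Jacobian variant, suppose the reference has forward error at most $\eta$. At the next iterate, $\|\hat h^{(k)}-h_*^{(k)}\|\le2\eta$. Since $\|J_k\|\le1$, Taylor's inequality bounds the new forward error in Eq. (3) by $K(L/2)(2\eta)^2\le\eta$. This closes the induction. Each $J_k$ is within $2L\eta$ of the exact Jacobian, so the gradient error is at most $2KL\eta\le\epsilon/4$.

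In all cases, the returned point has gradient norm at most $\epsilon$. At any iteration that does not stop, $\langle\nabla\Phi(x_t),v^{(1)}/\|v^{(1)}\|\rangle\ge\epsilon/2$. Thus
$$\Phi(x_t)-\Phi(x_{t+1})\ge\eta\epsilon/2-KL\eta^2/2\ge\eta\epsilon/4.$$
There are at most $4\Delta/(\eta\epsilon)=256KL\Delta/\epsilon^2$ steps. Initialization and the final announcement take $2K$ rounds, and each synchronization takes two. In case 1, only the announcement is needed. ∎

## C. Proof of Theorem 4.2

In this appendix, $C$ denotes a universal constant that may change between occurrences. We write $\partial$ for the derivative along an arbitrary fixed unit vector. By polarization, a uniform bound on $\partial^2$ bounds the Lipschitz constant of a Jacobian, up to a constant factor.

Let $\chi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$, and $\chi'>0$ on $(0,1)$.

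### C.1. One Link

For $z\in\mathbb R^m$, a unit vector $u$, and $r\ge4$, put
$$s=\sqrt{1+\|z\|^2},\qquad\rho(z)=z/s,\qquad a=\langle u,\rho(z)\rangle,\qquad M_r(s)=\int_0^s\big(1-\chi(t/r-1)\big)\,dt.$$
Thus $M_r(s)=s$ for $s\le r$, and $0\le M_r(s)\le\min\{s,2r\}$. Define the *well* and the *flag* of the link by
$$D_r(z;u)=2\chi(4a-1)M_r(s),\qquad\beta_r(z;u)=\chi(8a-1)\chi(2s/r-1).$$
Both vanish near any point where $a<1/8$.

Direct differentiation gives $|\partial s|\le1$, $|\partial^2s|\le1/s$, and $\|\partial^\ell\rho\|\le Cs^{-\ell}$ for $\ell=1,2$. The flag is supported on $s\ge r/2$. Hence
$$0\le D_r\le4r,\qquad|\partial^\ell D_r|\le C,\qquad|\partial^\ell\beta_r|\le Cr^{-\ell}\qquad(\ell=1,2).\tag{4}$$

**Lemma C.1.** *Let $W=s-D_r-4\pi a$, where $\pi\ge0$ is a constant weight. Suppose that either $0<\beta_r(z;u)<1$, or $\beta_r(z;u)=0$ and $\pi=1$. Then $\|\nabla W(z)\|\ge c_0$ for a universal constant $c_0>0$.*

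*Proof.* Since $\beta_r<1$, we have $a<1/4$ or $s<r$. In either case, $W=s(1-2\chi(4a-1))-4\pi a$ near $z$. Put $\nu=u-a\rho$. Using $\nabla s=\rho$ and $\nabla a=\nu/s$, we get
$$\nabla W=A_1\rho-A_2\nu,\qquad A_1=1-2\chi(4a-1),\qquad A_2=8\chi'(4a-1)+4\pi/s\ge0.$$
Moreover,
$$\|\rho\|^2=1-s^{-2},\qquad\langle\rho,\nu\rangle=a/s^2,\qquad\|\nu\|^2\ge1-2a^2.$$

If $|a|\ge1/2$, then $A_1=-\operatorname{sign}(a)$. It follows that $|\langle\nabla W,\rho\rangle|\ge\|\rho\|^2\ge a^2\ge1/4$.

If $|a|<1/2$ and $s<2$, then $\beta_r=0$, so $\pi=1$ and $A_2\ge2$. Hence $\|\nabla W\|\ge\sqrt2-1$.

If $|a|<1/2$ and $s\ge2$, then
$$\|\nabla W\|^2\ge\tfrac34A_1^2+\tfrac12A_2^2-\tfrac14|A_1|A_2\ge\tfrac38\min_t\big[(1-2\chi(t))^2+64\chi'(t)^2\big].$$
The minimum is positive, because $\chi'>0$ where $\chi=1/2$. ∎

### C.2. Weights That Select the Last Flag

Let $\beta_1,\dots,\beta_B$ be flags of radius $r$ on separate coordinate blocks, and put $\beta_0=1$. Their *frontier weights* are
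$$\omega_i=\beta_i\big(1-\chi(S_i)\big),\qquad S_i=\sum_{l>i}\beta_l,\qquad0\le i\le B.$$
If the last positive flag is $\beta_i$ and it equals $1$, then $\omega_i=1$ and all other weights are zero.

**Lemma C.2.** *We have $\sum_i\omega_i\le2$ and $\sum_i|\partial^\ell\omega_i|\le Cr^{-\ell}$ for $\ell=1,2$.*

*Proof.* Only indices in $I=\{i:S_i<1\}$ contribute. This set is a final segment of $\{0,\dots,B\}$, so $\sum_{i\in I}\beta_i\le2$.

A nonnegative function with Hessian norm at most $C/r^2$ satisfies $\|\nabla\beta_i\|\le C\sqrt{\beta_i}/r$. Since the blocks are separate, Cauchy–Schwarz gives $\sum_{i\in I}|\partial\beta_i|\le C/r$, and Eq. (4) gives $\sum_i|\partial^2\beta_i|\le C/r^2$. In particular, $|\partial^\ell S_i|\le Cr^{-\ell}$ for $i\in I$. The product rule completes the proof. ∎

### C.3. The Chain

Let $r_0\ge4$ be a universal constant to be chosen. Fix an integer $B\ge1$ and a radius $r\ge r_0$, and put $r'=r_0Br$. Write $x=(x_1,\dots,x_{2B})$ with blocks in $\mathbb R^m$.

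There are $T=B(B+1)$ links $(j,i)$, where $1\le j\le B$ and $1\le i\le B+1$. We number them $t=1,\dots,T$ in lexicographic order. Link $t$ has a unit vector $u_t$.

- For $i\le B$, link $(j,i)$ is *short*. It has radius $r$ and uses block $x_i$.
- Link $(j,B+1)$ is *long*. It has radius $r'$ and uses block $x_{B+j}$.

Let $a_t(x)$ be the quantity $a$ of link $t$, and let $\tilde u_t\in\mathbb R^{2Bm}$ be $u_t$ placed in that link's block. Let $\Omega_0,\dots,\Omega_B$ be the frontier weights of the long links. Let $\omega_{j,0},\dots,\omega_{j,B}$ be those of the short links of group $j$. Define
$$\pi_{(j,i)}=\Omega_{j-1}\,\omega_{j,i-1}.$$
For $t\ge2$, the weight $\pi_t$ contains the flag of link $t-1$ as a factor. By Lemma C.2,
$$\sum_t\pi_t\le4,\qquad\sum_t|\partial^\ell\pi_t|\le Cr^{-\ell}\quad(\ell=1,2).\tag{5}$$
The shared landscape, the tilt and the objective are
$$V(x)=\sum_{b=1}^{2B}s(x_b)-\sum_{j=1}^BD_{r'}(x_{B+j};u_{(j,B+1)})-\sum_{j=1}^B\Omega_{j-1}(x)\sum_{i=1}^BD_r(x_i;u_{(j,i)}),$$
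$$g(x)=\sum_t\pi_t(x)\tilde u_t,\qquad\Psi(x)=V(x)-4\sum_t\pi_t(x)a_t(x).$$

**Lemma C.3.** *For a suitable universal $r_0$, the following hold.*

1. *$|\partial V|\le C\sqrt B$ and $|\partial^2V|\le C$.*
2. *$\Psi(0)-\inf\Psi\le CB^2r$.*
3. *If $a_T(x)<1/8$, then $\|\nabla\Psi(x)\|\ge c_0/2$.*

*Proof.* The first two sums in $V$, and each inner sum $U_j=\sum_iD_r(x_i;u_{(j,i)})$, are block-separable. By Eq. (4), their first derivatives are at most $C\sqrt B$ and their second derivatives at most $C$. Also $0\le U_j\le4Br$. By Lemma C.2, differentiating the weights $\Omega_{j-1}$ adds at most $CBr/r'$ to $|\partial V|$. It adds at most $C\sqrt B/r'+CBr/r'^2$ to $|\partial^2V|$. This proves part 1.

For part 3, first freeze all weights at their values at $x$. The flag of the last long link is zero. Let $j-1\in\{0,\dots,B-1\}$ be the index of the last positive long flag, where flag $0$ equals $1$ by convention. We find a block on which the frozen function is, up to an additive constant, a function $W$ covered by Lemma C.1.

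- If that long flag is less than $1$, take its block.
- Otherwise $\Omega_{j-1}=1$ and the other $\Omega$'s vanish, so only group $j$ contributes wells and tilts to the short blocks. Let $i\in\{0,\dots,B\}$ index its last positive short flag. If this flag is less than $1$, take block $x_i$.
- If this short flag equals $1$, then $\pi_{(j,i+1)}=1$. The flag of link $(j,i+1)$ is zero, by the choice of $i$ when $i<B$ and by the choice of $j$ when $i=B$. Take the block of that link.

The frozen function therefore has gradient norm at least $c_0$. Differentiating the weights changes the gradient by at most
$$CBr/r'+C/r\le C/r_0,$$
with $C$ independent of $r_0$. We fix $r_0$ so that this is at most $c_0/2$.

Finally, $\Psi(0)=2B$ and $\Psi\ge2B-4Br'-8Br-16$, which proves part 2. ∎

Worker $n$ *owns* the links $t$ with $t\equiv n\pmod2$. Let $N_n$ be the number of workers with the same parity as $n$, so that $N/N_n\le3$. Put
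$$g_n=\frac N{N_n}\sum_{t\equiv n}\pi_t\tilde u_t,\qquad\Psi_n=V-\frac{4N}{N_n}\sum_{t\equiv n}\pi_ta_t.$$
Their averages over the workers are $g$ and $\Psi$. By Eq. (5),
$$\|\partial^\ell g_n\|\le Cr^{-\ell},\qquad|\partial^\ell(\Psi_n-V)|\le C\qquad(\ell=0,1,2).\tag{6}$$

We also need a shared function that receives the tilt as an input. For $z\in\mathbb R^m$, let $\Gamma(z)=z\,(1-\chi(\|z\|^2/16-1))$. This map is the identity on the ball of radius $4$. It and its first two derivatives are bounded by a universal constant. Define
$$H(x,y)=V(x)-4\sum_{b=1}^{2B}\langle\Gamma(y_b),\rho(x_b)\rangle.$$
The sum is block-separable and $\|g\|\le4$, so
$$|\partial H|\le C\sqrt B,\qquad|\partial^2H|\le C,\qquad H(x,g(x))=\Psi(x).\tag{7}$$

### C.4. Distributing the Chain over K Levels

**Lemma C.4.** *Let $\delta_1^2\le L\delta_0$, $B=\lceil\sqrt R\rceil$ and $E=\min\{\mathcal E(R),R^{-1/4}\}$. There are $r\ge r_0$, $\lambda>0$ and $\mu=cE$, with $c>0$ universal, such that every choice of $u_1,\dots,u_T$ yields an instance satisfying Assumptions 3.1–3.2 with*
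$$\Phi(x)=q^K\mu\lambda\,\Psi(x/\lambda),\qquad q=K/(K+1).$$
*Each query of worker $n$ determines one point of $\mathbb R^{2Bm}$. The answer depends on the vectors $u_t$ only through the restrictions of $V$ and $g_n$ to an arbitrarily small neighborhood of that point.*

*Proof.* We construct maps $\tilde F_n^{(k)}$ that are $(1+1/K)$-Lipschitz and $(L/3)$-smooth and satisfy Assumption 3.2. Their averages will compose to $\mu\lambda\Psi(x/\lambda)$, with initial gap at most $\Delta$. We then set
$$F_n^{(k)}(h)=q^k\tilde F_n^{(k)}(q^{1-k}h).$$
Since $q^{-K}<3$, these maps are $1$-Lipschitz and $L$-smooth. The heterogeneity and the gap do not increase.

Take $\lambda=C_3\mu/(KL)$. We choose the universal constant $C_3$ large, and then $c$ small. Note that $B^2\le4R$ and $\mu\sqrt B\le2c$. In both constructions below, the first level starts with all auxiliary coordinates equal to zero. The last level outputs only the scalar coordinate $w$.

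**Case 1: $E>2K\delta_1$.** The definition of $E$ gives
$$K\delta_1<\tfrac12,\qquad E\le2K^2L\delta_0,\qquad E^2\le4K^2\delta_1L\Delta/R.\tag{8}$$
Set $r=1/(cK\delta_1)$. For small $c$, we have $r\ge1/c\ge r_0$ and $\mu r^2\ge2/(cK\delta_1)\ge1$.

Let $K_1=\lfloor K/2\rfloor$ and $K_2=K-K_1$. Both are at least $K/3$. The first $K_1$ levels of worker $n$ are
$$(x,y,w)\mapsto\Big(x,\ y+\frac\lambda{K_1}g_n(x/\lambda),\ w\Big).$$
The remaining $K_2$ levels are the same for all workers:
$$(x,y,w)\mapsto\Big(x,\ y,\ w+\frac{\mu\lambda}{K_2}H(x/\lambda,y/\lambda)\Big).$$
The averaged levels first produce $y=\lambda g(x/\lambda)$ and then $w=\mu\lambda\Psi(x/\lambda)$. Eqs. (6)–(8) and Lemma C.3 give the required bounds.

- Each displayed map has a Jacobian within $C/(Kr)+C\mu\sqrt B/K\le1/K$ of the identity.
- Its smoothness constant is at most $C/(K\lambda r^2)+C\mu/(K\lambda)\le CL/C_3\le L/3$.
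- The value heterogeneity is at most $C\lambda/K=CC_3cE/(K^2L)\le\delta_0$.
- The Jacobian heterogeneity is at most $C/(Kr)=Cc\delta_1\le\delta_1$.
- The gap is at most $C\mu\lambda B^2r\le CC_3cE^2R/(K^2L\delta_1)\le\Delta$.

**Case 2: $E\le2K\delta_1$.** Set $r=r_0$, and let all $K$ levels of worker $n$ be
$$(x,w)\mapsto\Big(x,\ w+\frac{\mu\lambda}K\Psi_n(x/\lambda)\Big).$$
The averaged levels compose to $\mu\lambda\Psi(x/\lambda)$. Eq. (6) and Lemma C.3 give the following bounds.

- The Jacobian is within $C\mu\sqrt B/K\le1/K$ of the identity.
- The smoothness constant is at most $C\mu/(K\lambda)\le L/3$.
- The value heterogeneity is at most $C\mu\lambda/K\le CC_3c^2\delta_1^2/L\le\delta_0$.
- The Jacobian heterogeneity is at most $C\mu/K\le\delta_1$.
- The gap is at most $C\mu\lambda B^2\le CC_3c^2E^2R/(KL)\le\Delta$, because $E^2\le KL\Delta/R$.

In both cases, the point determined by a query is its rescaled $x$-component. The last assertion follows from the definition of $H$ and from the identity $\Psi_n(x)=V(x)-4\sum_b\langle g_n(x)_b,\rho(x_b)\rangle$. ∎

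### C.5. Each Round Reveals One Link

*Proof of Theorem 4.2.* Use the instance of Lemma C.4, with $u_1,\dots,u_T$ independent and uniform on the unit sphere of $\mathbb R^m$. Note that $T>R$. Fix the algorithm's randomness, and identify each query with the point it determines.

We compare the real execution with a virtual one. In round $t$, let $\tau(n,t)$ be the element of $\{t-1,t\}$ with the same parity as $n$. The virtual execution answers worker $n$ using the same formulas, but with $u_l$ replaced by $0$ for all $l>\tau(n,t)$. By induction, that worker's virtual queries in round $t$ depend only on $u_1,\dots,u_{\tau(n,t)}$. The virtual output depends only on $u_1,\dots,u_R$.

Write $\tau=\tau(n,t)$, and call a virtual query $x$ *safe* if $a_l(x)<1/8$ for every $l>\tau$. Near a safe query, the wells and flags of these links vanish in both executions. Hence $V$ and all weights agree there. Moreover, $\pi_l=0$ there for $l\ge\tau+2$, and worker $n$ does not own link $\tau+1$. Thus $g_n$ also agrees there, and the real and virtual answers coincide. If all virtual queries are safe, the two executions are identical.

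For a fixed vector $\rho$ with $\|\rho\|\le1$ and a uniform unit vector $u\in\mathbb R^m$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\Pr[\langle u,\rho\rangle\ge1/8]\le e^{-m/128}.$$
Each virtual query is independent of the vectors that appear in its safety condition, and the virtual output is independent of $u_T$. Choose
$$m=\big\lceil128\log\big(2T(NQR+1)\big)\big\rceil.$$
By a union bound, with probability at least $1/2$ all virtual queries are safe and the virtual output satisfies $a_T(\hat x/\lambda)<1/8$. On this event, Lemma C.3 shows that the real output obeys
$$\|\nabla\Phi(\hat x)\|\ge q^K\mu c_0/2\ge c\,c_0E/6.$$
Averaging over the algorithm's randomness, we find a fixed choice of $u_1,\dots,u_T$ for which $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge(c\,c_0E)^2/72$. Every dimension is at most $4Bm+1=O(\sqrt R\log(NQR))$. ∎

## D. Proof of Corollary 4.3

If $R\ge(KL\Delta)^2$, then $\mathcal E(R)\le\sqrt{KL\Delta/R}\le R^{-1/4}$. Theorem 4.2 gives $\epsilon^*(R)\ge c_1\mathcal E(R)$.

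For the upper bound, apply the three cases of Theorem 4.1 with the respective accuracies
$$96K\delta_1+32K^2L\delta_0,\qquad96K\delta_1+32K\sqrt{\delta_1L\Delta/R},\qquad32\sqrt{KL\Delta/R}.$$
Each takes at most $2K+R/2\le R$ rounds. An accuracy larger than $1$ is attained trivially, since $\|\nabla\Phi\|\le1$. The smallest of the three accuracies is at most $96\mathcal E(R)$.

The upper bounds on $R^*(\epsilon)$ are cases 2 and 3 of Theorem 4.1. For the lower bounds, suppose $1\le R\le c_2X$ with $c_2\le1$. In both cases $X\le KL\Delta/\epsilon^2\le\epsilon^{-4}$. Hence $\sqrt{KL\Delta/R}\ge c_2^{-1/2}\epsilon$ and $R^{-1/4}\ge c_2^{-1/4}\epsilon$.

In the first case, we also have $K^2L\delta_0\ge C_2\epsilon$ and $K\sqrt{\delta_1L\Delta/R}\ge c_2^{-1/2}\epsilon$. In the second case, $K\delta_1\ge C_2\epsilon$. Either way, Theorem 4.2 gives an error of at least $c_1\min\{C_2,c_2^{-1/4}\}\epsilon$. This exceeds $\epsilon$ when $C_2$ is large and $c_2$ is small. ∎
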